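\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Tight Limits on the Cost of Discarding the Winners' Sensing Reports in Spectrum Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the bidders in a spectrum auction are also its sensors, Nadendla, Brahma and Varshney keep the sensing reports truthful by discarding the winner's report. In this paper, we determine how much this can cost. We consider $N$ bidders with i.i.d.\ valuations, whose reports take finitely many values and are independent given the state of the primary users. With $M$ states and $r$ winners, the moderator loses at most a fraction $1-M^{-r/N}$ of its payoff range, for every prior and every decision problem. The bound is attained whenever $M$ is an $N$th power. Identical sensors attain it up to a factor $1-o(1)$ as $M\to\infty$, uniformly in $N$ and $r$. This also determines, up to the same factor, the largest Le~Cam deficiency between $N-r$ and $N$ observations of an $M$-state experiment. We then consider one primary user and payments that do not depend on the reports. Let $\alpha$ and $\beta$ be the expected revenue and collision penalty of selling without sensing. If $\beta\ge e^2\alpha$, the worst-case loss of the \emph{best} strategy-proof fusion rule is exactly $\alpha\,[1-(\alpha/\beta)^{1/(N-1)}]$. If $\alpha<\beta<e^2\alpha$, we determine it within a factor of $6/5$.
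\end{abstract}

\section{Introduction}

Dynamic spectrum access lets cognitive radios (CRs) use a licensed band while its primary user (PU) is silent. A moderator who auctions such a band must first infer whether it is free, and the available evidence often comes from the bidders themselves. The winner gains from every successful transmission, whereas the moderator pays for collisions. The winner therefore has a reason to report that the band is idle, whatever it observed.

Nadendla, Brahma and Varshney \cite{NBV} remove this incentive by leaving the winner's report out of the fusion rule. Their design raises three questions. First, how large can the resulting loss be when the sensors have unequal and arbitrary quality? Second, how does it grow when there are many PUs, a setting which \cite{NBV} leaves for future work? Third, could another strategy-proof rule offer a better guarantee? We answer the first two questions with a bound and matching examples, and the third for a single PU.

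\subsection{Recent Work}

The loss is studied in \cite[Theorem~5]{NBV} for one PU, identical binary sensors and a $k$-out-of-$N$ rule. There it is shown to vanish as $N\to\infty$ with the sensors held fixed. The accompanying explicit bound does not vanish, since one of its terms is the expected collision penalty times the probability of detection.

The same quantity appears in statistics as the value of additional observations. For a fixed experiment with finitely many states, it is eventually exponentially small \cite{MS}, but such asymptotics are not uniform in the quality of the sensors. Uniform results on the removal of $r$ out of $N$ i.i.d.\ observations go back to Le~Cam \cite{LeCam}, whose bound has order $\sqrt{r/N}$ times the square root of a dimension coefficient. Mammen \cite{Mammen} obtained the order $r/N$ under dimensionality conditions, and this is the closest precedent for our main theorem. Axelrod \emph{et al.} \cite{Axelrod} study the problem under the name of sample amplification. They obtain optimal rates for many parametric families and a general bound in terms of $\chi^2$ estimation risk. In contrast, we allow the observations to have different distributions, and we obtain the sharp dependence on the number of states, including the constant.

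For unequal sensors, a bound of $\sqrt{(r\ln M)/(2N)}$ follows by combining Pinsker's inequality, as in \cite{XR}, with the submodularity of mutual information \cite{KG}. Our bound is at most $(r\ln M)/N$. For the particular problem of guessing a uniformly distributed state, our bound can also be deduced from Finner's generalized H\"older inequality \cite{Finner}. To our knowledge, it is new for general priors and payoffs. The proof uses Shearer's entropy inequality \cite{CGFS} and the Shtarkov sum \cite{Shtarkov}, whose logarithm is also called maximal leakage \cite{IWK}.

For two states, Avital \emph{et al.} \cite{AKVZ}, following Kontorovich \cite{Kontorovich}, recently characterized the total variation distance between product distributions up to constant factors. Such estimates do not resolve the small difference made by one sensor, and they treat the two kinds of error as equally costly. In a spectrum auction, a collision usually costs much more than a missed sale.

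\subsection{Contributions}

Throughout, the reports are finitely valued and conditionally independent, and the valuations are i.i.d. Our results are as follows.
\begin{itemize}
\item With $M$ states, discarding the reports of $r$ winners costs at most a fraction $1-M^{-r/N}$ of the payoff range (Theorem~\ref{thm:main}).
\item The bound is attained when $M$ is an $N$th power (Theorem~\ref{thm:exact}). Identical sensors come within a factor $1-O(\ln\ln M/\ln M)$ of it, for all $N$ and $r$ (Theorem~\ref{thm:iid}). This gives the worst-case error of sample amplification for a class of $M$ distributions, up to that factor (Corollary~\ref{cor:lecam}).
\item For one PU and report-independent payments, we find the worst-case loss of the best strategy-proof fusion rule. The answer is exact when $\beta\ge e^2\alpha$, and within a factor of $6/5$ when $\alpha<\beta<e^2\alpha$ (Theorem~\ref{thm:binary}).
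\item As the valuations concentrate, the same lower bound holds for every individually rational auction with truthful reports, bids sealed before sensing, and report-independent payments (Theorem~\ref{thm:any}).
\end{itemize}
The lower bounds for many states concern rules that discard the winners' reports. Only for a single PU do we also rule out other strategy-proof rules.

\section{System Model}

Let $\NN=\{1,\dots,N\}$ be the set of CRs, with $N\ge2$. Table~\ref{tab:notation} lists the main symbols. All logarithms are natural, and $x^+=\max\{x,0\}$.

\begin{table}[!t]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{cl}
\hline\hline
Symbol & Meaning\\ \hline
$M$, $\pi_m$ & Number of PU states, and prior probability of state $m$\\
$p_{m,i}$ & Distribution of the report $u_i$ in state $m$\\
$G(a,m)$, $R$ & Moderator's payoff from action $a$ in state $m$, and its average range\\
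$W$ & Set of winners\\
$V(B)$ & Best expected payoff from the reports of the CRs in $B$\\
$D$ & Discard loss\\
$c_p$, $c_{coll}$ & Participation cost and collision penalty\\
$\alpha$, $\beta$ & Expected revenue and expected penalty of selling without sensing\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Sensing Model}

The PUs are in a state $m\in\{0,\dots,M-1\}$, drawn from a prior $\pi$. For instance, $K$ PUs that are each on or off give $M=2^K$. The $i$th CR observes a symbol $u_i$ from a finite alphabet of any size. Given $m$, the symbols are independent, and $u_i$ has a distribution $p_{m,i}$ known to the moderator. For $B\subseteq\NN$, we write
\[
p_{m,B}(\uu_B)=\prod_{i\in B}p_{m,i}(u_i),
\qquad
p_B(\uu_B)=\sum_m\pi_m\,p_{m,B}(\uu_B).
\]
We omit $B$ when $B=\NN$, and use the subscript $-i$ for $B=\NN\setminus\{i\}$.

\subsection{Auction Model}
\label{sec:auction}

The valuations $t_1,\dots,t_N$ are i.i.d., continuously distributed, and independent of the state and the observations. The set $W$ of winners consists of the $r$ highest bidders, where $1\le r<N$. It is therefore a uniformly random $r$-subset of $\NN$, independent of the sorted list of valuations.

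After receiving the reports, the moderator takes an action $a$ from a finite set, such as a choice of channels to lease. Its payoff in state $m$ is $G(a,m)$. This function is arbitrary, except that it does not depend on the identities of the winners. Its average range is
\[
R=\sum_m\pi_mR_m,
\qquad
R_m=\max_aG(a,m)-\min_aG(a,m).
\]

The model of \cite{NBV} has $M=2$ and $r=1$. The band is idle in state $0$ and busy in state $1$, and the actions are to sell and not to sell. Let $q_m$ be the probability that the state is $m$ and the band is sold. In the form of the auction used in \cite[Theorem~5]{NBV}, the moderator's utility is
\begin{equation}
U_0=q_0\,\E[w_{max}]-q_1c_{coll}-Nc_p,
\label{eq:U0}
\end{equation}
where $w_{max}$ is the largest virtual valuation in the sense of Myerson \cite{Myerson}. For this model we put
\[
\alpha=\pi_0\,\E[w_{max}],\qquad \beta=\pi_1c_{coll},
\]
so that $R=\alpha+\beta$. We leave the constant $Nc_p$ out of $G$.

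\subsection{Some Definitions: Discard Loss and Strategy-Proofness}

\begin{defn}[Discard Loss]
The value of the reports in $B\subseteq\NN$ is
\[
V(B)=\sum_{\uu_B}\max_a\sum_m\pi_m\,p_{m,B}(\uu_B)\,G(a,m).
\]
The discard loss is $D=V(\NN)-\E_W[V(\NN\setminus W)]$.
\end{defn}

Thus the moderator fuses optimally whichever reports it keeps. Since reports can always be ignored, $V$ is nondecreasing in $B$.

For a single PU, a fusion rule specifies the probability $\delta_i(\uu)$ of a sale when CR $i$ wins and the reports are $\uu$. The losers are indifferent to the fused decision, and the winner's utility increases with $q_0$. This leads to the criterion of \cite[Section~V]{NBV}.

\begin{defn}[Strategy-Proofness]
\label{def:sp}
A fusion rule is strategy-proof if no winner can increase $q_0$ by replacing its report with a possibly random function of its observation.
\end{defn}

This is exactly the incentive constraint on the reports when bids are sealed before sensing and payments depend only on the bids. We do not consider payments that score one report against the others, in the manner of Cr\'emer and McLean \cite{CM}.

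\section{Optimal Bound on the Discard Loss with Multiple Primary Users}

We show that the posterior computed from the retained reports, averaged over the retained set, dominates a multiple of the full posterior. We then bound the mean of the multiplier.

Fix $\rho\in(0,1)$. In the next two lemmas, $B$ is a random subset of $\NN$, independent of the state and the reports, with $\Pr(i\in B)=1-\rho$ for every $i$. We write $\E_B$ for the average over $B$, and $\E_\uu$ for the average over $\uu\sim p$. For each $\uu$ with $p(\uu)>0$, define the posteriors
\[
g^B_m(\uu)=\frac{\pi_m\,p_{m,B}(\uu_B)}{p_B(\uu_B)},
\qquad g_m(\uu)=g^{\NN}_m(\uu).
\]
Let $p_*(\uu)=\max_mp_m(\uu)$, and put
\begin{equation}
\kappa(\uu)=p(\uu)\,p_*(\uu)^{-\rho}\exp\bigl(-\E_B\ln p_B(\uu_B)\bigr).
\label{eq:kappa}
\end{equation}

\begin{lemma}
\label{lem:dom}
If $p(\uu)>0$, then $\E_B[g_m^B(\uu)]\ge\kappa(\uu)\,g_m(\uu)$ for every state $m$. In particular, $0<\kappa(\uu)\le1$.
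\end{lemma}

\begin{proof}
We may assume $g_m(\uu)>0$. Then $\pi_m$ and all the $p_{m,i}(u_i)$ are positive. By conditional independence,
\[
\E_B\ln p_{m,B}(\uu_B)=\sum_i\Pr(i\in B)\ln p_{m,i}(u_i)=(1-\rho)\ln p_m(\uu).
\]
The inequality of arithmetic and geometric means now gives
\begin{align*}
\E_B[g^B_m(\uu)]
&\ge \pi_m\,p_m(\uu)^{1-\rho}\exp\bigl(-\E_B\ln p_B(\uu_B)\bigr)\\
&= g_m(\uu)\,p(\uu)\,p_m(\uu)^{-\rho}\exp\bigl(-\E_B\ln p_B(\uu_B)\bigr)\\
&\ge \kappa(\uu)\,g_m(\uu).
\end{align*}
Summing over $m$ gives $\kappa(\uu)\le1$.
\end{proof}

The mean of $\kappa$ is controlled by the Shtarkov sum $Z=\sum_\uu p_*(\uu)$. Since $p_*\le\sum_mp_m$, we have $Z\le M$.

\begin{lemma}
\label{lem:mean}
$\E_\uu[\kappa(\uu)]\ge Z^{-\rho}$.
\end{lemma}

\begin{proof}
Let $\Ent$ denote Shannon entropy under $p$. By the chain rule, and because conditioning reduces entropy,
\[
\Ent(\uu_B)\ge\sum_{i\in B}\Ent(u_i\mid u_1,\dots,u_{i-1})
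\]
for each fixed $B$. Averaging gives Shearer's inequality, $\E_B\Ent(\uu_B)\ge(1-\rho)\Ent(\uu)$. Hence, by \eqref{eq:kappa},
\begin{align*}
\E_\uu\ln\kappa(\uu)
&=-\Ent(\uu)+\E_B\Ent(\uu_B)-\rho\,\E_\uu\ln p_*(\uu)\\
&\ge-\rho\Ent(\uu)-\rho\,\E_\uu\ln p_*(\uu)\\
&=-\rho\,\E_\uu\ln\frac{p_*(\uu)}{p(\uu)}
\ \ge\ -\rho\ln Z.
\end{align*}
The last step uses Jensen's inequality and $\E_\uu[p_*/p]\le Z$. A second use of Jensen's inequality gives $\E_\uu\kappa\ge\exp(\E_\uu\ln\kappa)\ge Z^{-\rho}$.
\end{proof}

Lemmas~\ref{lem:dom} and~\ref{lem:mean} yield our main result. We state it for a general random set of discarded reports.

\begin{thrm}
\label{thm:main}
Let the reports be independent given one of $M$ states. Let $W$ be any random subset of $\NN$, independent of the state and the reports, with $\Pr(i\in W)\le\rho$ for all $i$, where $0<\rho<1$. Then, for every prior and every payoff function $G$,
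\begin{equation}
D\ \le\ R\,(1-Z^{-\rho})\ \le\ R\,(1-M^{-\rho}).
\label{eq:main}
\end{equation}
In particular, with i.i.d.\ valuations and $r$ winners,
\[
D\le R\,(1-M^{-r/N})\le R\,\frac{r\ln M}{N}.
\]
\end{thrm}

\begin{proof}
We first make two reductions. If $R=0$, then $D=0$. Otherwise, replace $\pi_m$ by $\pi_mR_m/R$, and replace $G(a,m)$ by
\[
\frac{G(a,m)-\min_{a'}G(a',m)}{R_m},
\]
or by $0$ if $R_m=0$. This subtracts one constant from all the values $V(B)$ and then divides them by $R$. It leaves $Z$ unchanged. It therefore suffices to prove $D\le1-Z^{-\rho}$ when $0\le G\le1$.

Next, enlarge $W$ by adding CRs at random until $\Pr(i\in W)=\rho$ for every $i$. Since $V$ is nondecreasing, this cannot decrease $D$. Put $B=\NN\setminus W$.

For a probability vector $g$, let $\Phi(g)=\max_a\sum_mg_mG(a,m)\in[0,1]$. Then $V(B)=\E_\uu\Phi(g^B(\uu))$ for each fixed $B$. Fix $\uu$, and let $a^*$ attain the maximum in $\Phi(g(\uu))$. By Lemma~\ref{lem:dom} and $G\ge0$,
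\[
\E_B\Phi(g^B)\ \ge\ \sum_m\E_B[g_m^B]\,G(a^*,m)\ \ge\ \kappa\,\Phi(g).
\]
Since $\kappa\le1$ and $\Phi\le1$, it follows that
\[
\Phi(g)-\E_B\Phi(g^B)\le(1-\kappa)\,\Phi(g)\le1-\kappa .
\]
Averaging over $\uu$ and applying Lemma~\ref{lem:mean} gives $D\le1-Z^{-\rho}$.
\end{proof}

For example, with $K$ on/off PUs and one winner, the loss is at most $R\,(1-2^{-K/N})$. A number of CRs linear in $K$ therefore makes the loss a small fraction of $R$, however the sensing quality is spread over the network.

\section{Tightness Analysis}

Both constructions in this section use the following \emph{guard-channel problem}. A PU occupies one of $M$ channels, chosen uniformly at random. The moderator withholds $\ell<M$ channels and leases the rest. Its payoff is $1$ if the PU's channel is withheld and $0$ otherwise, so $R=1$.

\subsection{Networks that Attain the Bound}

\begin{thrm}
\label{thm:exact}
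If $M=d^N$ for an integer $d\ge2$, there is a network with $D=R\,(1-M^{-r/N})$ for every $1\le r<N$.
\end{thrm}

\begin{proof}
Take $\ell=1$, and label the channels by strings of $N$ digits in base $d$. CR $i$ observes the $i$th digit of the occupied channel. All the reports together identify that channel, so $V(\NN)=1$. Any $N-r$ reports leave $d^r$ equally likely candidates, so their value is $d^{-r}=M^{-r/N}$.
\end{proof}

The factor $\ln M$ is needed even with only two actions. Let the state be a uniform string of $n\le N$ bits, and let CR $i\le n$ observe bit $i$, while the other CRs observe nothing. If the payoff is $1$ for naming the parity of the string and $0$ otherwise, then for $r=1$ we get $D=n/(2N)=(\log_2M)/(2N)$.

\subsection{Identical Sensors}

The network of Theorem~\ref{thm:exact} has specialized sensors and at most $\log_2M$ of them. Neither feature is essential.

\begin{thrm}
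\label{thm:iid}
There is a sequence $\eta_M=O(\ln\ln M/\ln M)$ with the following property. For all sufficiently large $M$ and all $1\le r<N$, some network of $N$ identical sensors has
\[
D\ge(1-\eta_M)\,R\,(1-M^{-r/N}).
\]
\end{thrm}

\begin{proof}
Put $j=\lceil\ln M\rceil$, $\ell=j^3$ and $\lambda=j^3+j^2$. Take $M$ large enough that $j\ge3$ and $\lambda<M$. Each CR makes one binary decision per channel. It always flags the occupied channel, and it flags each other channel independently with probability $P_f=(\lambda/M)^{1/N}$.

Given $n$ reports, the posterior is uniform on the channels flagged in all of them. The number of these channels is $1+X'$, where $X'\sim\Bin(M-1,x)$ and $x=P_f^n$. The value of $n$ reports is therefore $f(P_f^n)$, where
\[
f(x)=\E\min\Bigl\{1,\frac{\ell}{1+X'}\Bigr\}.
\]
Let $X\sim\Bin(M,x)$. For every function $\chi$, we have $\E[X\chi(X)]=Mx\,\E[\chi(1+X')]$. Hence
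\[
f(x)=\frac{A(x)}{Mx},\qquad A(x)=\E\min\{X,\ell\}.
\]
Differentiating the binomial expectation gives $A'(x)=M\Pr(X'\le\ell-1)$. By the same identity, $xA'(x)=\E[X\mathbf 1_{X\le\ell}]$. Consequently,
\[
-f'(x)=\frac{A(x)-xA'(x)}{Mx^2}=\frac{\ell\,\Pr(X>\ell)}{Mx^2}.
\]
The probability $\Pr(X>\ell)$ is nondecreasing in $x$. At $x=\lambda/M$, Chebyshev's inequality shows that it is at least $1-\lambda/j^4\ge1-2/j$. Integrating from $P_f^N=\lambda/M$ to $P_f^{N-r}$, we obtain
\[
D=f(P_f^N)-f(P_f^{N-r})\ \ge\ \Bigl(1-\frac2j\Bigr)\frac{\ell}{\lambda}\,\bigl(1-P_f^r\bigr).
\]
Here $\ell/\lambda\ge1-1/j$. Also $P_f^r=M^{-\sigma r/N}$ with $\sigma=1-\ln\lambda/\ln M\in(0,1)$, and concavity in $\sigma$ gives
\[
1-M^{-\sigma r/N}\ge\sigma\,(1-M^{-r/N}).
\]
The claim follows with $\eta_M=3/j+\ln\lambda/\ln M$.
\end{proof}

\subsection{Information in Additional Observations}

Let $\mathcal P$ be a family of $M$ distributions on a finite set. The deficiency of $n$ observations relative to $n+r$ observations is
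\[
\varepsilon(\mathcal P,n,r)=\min_T\max_{P\in\mathcal P}\ \tfrac12\bigl\|T(P^{\otimes n})-P^{\otimes(n+r)}\bigr\|_1,
\]
where $T$ ranges over Markov kernels. This is also the minimax error of sample amplification \cite{Axelrod}.

\begin{cor}
\label{cor:lecam}
For all $n,r\ge1$, every such family satisfies $\varepsilon(\mathcal P,n,r)\le1-M^{-r/(n+r)}$. For all sufficiently large $M$ and all $n,r\ge1$, some such family satisfies $\varepsilon(\mathcal P,n,r)\ge(1-\eta_M)(1-M^{-r/(n+r)})$.
\end{cor}

\begin{proof}
Le~Cam's randomization criterion \cite{Torgersen} states that $\varepsilon(\mathcal P,n,r)$ is the supremum of the difference between the Bayes values of $n+r$ and of $n$ observations. The supremum is over all priors and all finite decision problems with payoffs in $[0,1]$. For identical sensors and $N=n+r$, this difference is $D$, and $R\le1$. Now apply Theorems~\ref{thm:main} and~\ref{thm:iid}.
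\end{proof}

\section{Strategy-Proof Fusion under Severe Collision Penalties}

We now return to the single PU of \cite{NBV}, with $0<\alpha<\beta$, so that selling without sensing is unprofitable. Theorem~\ref{thm:main} gives $D\le(\alpha+\beta)(1-2^{-1/N})$, which is weak when $\beta$ is large. A separate argument shows that the penalty enters only through its logarithm.

Write $P_i=p_{0,i}$ and $Q_i=p_{1,i}$, and let $P$ and $Q$ be the corresponding product distributions. In this section, every symbol has positive probability in both states. The values become
\begin{equation}
V(B)=\sum_{\uu_B}\bigl(\alpha P_B(\uu_B)-\beta Q_B(\uu_B)\bigr)^+ .
\label{eq:Vbin}
\end{equation}
Averaging \eqref{eq:U0} over the identity of the winner, a fusion rule earns
\[
U_0=\frac1N\sum_i\bigl(\alpha\,\E_P\delta_i-\beta\,\E_Q\delta_i\bigr)-Nc_p .
\]
The best unconstrained rule thus earns $V(\NN)-Nc_p$.

\begin{lemma}
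\label{lem:sp}
The best strategy-proof fusion rule earns exactly $D$ less than the best unconstrained rule.
\end{lemma}

\begin{proof}
A rule that ignores the winner's report is strategy-proof \cite[Theorem~4]{NBV}, and the best such rule loses $D$.

Conversely, take any strategy-proof rule, and put $f_i(x)=\E_{P_{-i}}\delta_i(x,\uu_{-i})$. Winner $i$ could always report $x$, so $f_i(x)\le\E_{P_i}f_i$ for every $x$. As $P_i$ has full support, $f_i$ is constant. The rule
\[
\delta_i'(\uu_{-i})=\sum_xQ_i(x)\,\delta_i(x,\uu_{-i})
\]
therefore has the same mean as $\delta_i$ under $P$. By construction, it also has the same mean under $Q$. It earns the same utility and ignores $u_i$.
\end{proof}

Put $L=\ln(\beta/\alpha)>0$, and define the continuous function
\[
\phi(1)=1,\qquad \phi(\nu)=\nu\bigl(1-e^{-L/(\nu-1)}\bigr)\quad(\nu>1).
\]
We also use $h(s)=\int_0^1e^{-\tau s}\,d\tau$. This function is positive and decreasing on the real line, and $s\,h(s)=1-e^{-s}$.

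\begin{lemma}
\label{lem:upper}
Every network satisfies $D\le\frac{\alpha}{N}\max_{1\le\nu\le N}\phi(\nu)$.
\end{lemma}

\begin{proof}
All expectations are under $P$. Let
\[
X_i=\ln\frac{P_i(u_i)}{Q_i(u_i)},\qquad S=\sum_iX_i-L,\qquad S_i=S-X_i .
\]
By \eqref{eq:Vbin},
\[
V(\NN)=\alpha\,\E[S^+h(S)],\qquad V(\NN\setminus\{i\})=\alpha\,\E[S_i^+h(S_i)].
\]
For $0\le\tau\le1$, H\"older's inequality gives $\E e^{-\tau X_i}=\sum_xP_i(x)^{1-\tau}Q_i(x)^\tau\le1$. Since $X_i$ is independent of $\uu_{-i}$,
\[
\E[h(S)\mid\uu_{-i}]=\int_0^1e^{-\tau S_i}\,\E e^{-\tau X_i}\,d\tau\le h(S_i).
\]
Thus $V(\NN\setminus\{i\})\ge\alpha\,\E[S_i^+h(S)]$, and
\begin{equation}
ND\le\alpha\,\E\Bigl[h(S)\Bigl(NS^+-\sum_iS_i^+\Bigr)\Bigr].
\label{eq:ND}
\end{equation}
If $S\le0$, the integrand is nonpositive. Suppose $S=s>0$. We have $\sum_iS_i^+\ge0$ and $\sum_iS_i^+\ge\sum_iS_i=(N-1)s-L$, so the integrand is at most
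\[
h(s)\min\{Ns,\ s+L\}=(1-e^{-s})\min\{N,\ 1+L/s\}.
\]
For $s\ge L/(N-1)$, this equals $\phi(\nu)$ with $\nu=1+L/s\in(1,N]$. For smaller $s$, it equals $N(1-e^{-s})\le\phi(N)$.
\end{proof}

The examples below realize $\phi(\nu)$ at integers $\nu$, so we compare the real and integer maxima.

\begin{lemma}
\label{lem:phi}
(a) If $L\ge2$, then $\phi$ is increasing.
(b) If $L<2$, then $\phi(N-1)>\phi(N)$ for all sufficiently large $N$.
(c) For every $L>0$,
\[
\max_{1\le\nu\le N}\phi(\nu)\le\tfrac65\max_{n\in\{1,\dots,N\}}\phi(n).
\]
\end{lemma}

\begin{proof}
With $s=L/(\nu-1)$, we have $\phi(\nu)=(s+L)h(s)$, and
\[
\frac{d}{ds}\ln\bigl[(s+L)h(s)\bigr]=\frac1{e^s-1}-\frac1{s+s^2/L}.
\]
If $L\ge2$, this is negative for all $s>0$, because $e^s-1>s+s^2/2$. If $L<2$, it is positive for small $s>0$. Since $s$ decreases as $\nu$ increases, (a) and (b) follow. For (c), we distinguish two cases.

\emph{CASE-1: $n\le\nu\le n+1$ with $2\le n<N$.} The function $\phi(\nu)/\nu$ is decreasing, and $\phi(\nu)(\nu-1)/\nu=L\,h(s)$ is increasing in $\nu$. Hence
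\[
\phi(\nu)\le\frac{\nu}{n}\,\phi(n)
\qquad\text{and}\qquad
\phi(\nu)\le\frac{\nu}{\nu-1}\cdot\frac{n}{n+1}\,\phi(n+1).
\]
Use the first bound if $\nu\le n+\frac1{n+1}$, and the second otherwise. In either case the factor is at most $1+\frac1{n(n+1)}\le\frac76$.

\emph{CASE-2: $1<\nu\le2$.} Put $x=1/(\nu-1)\ge1$ and $y=e^{-L}$. Then
\[
1-y^x\le(1-2^{-x})\max\{1,\ 2(1-y)\}.
\]
This is immediate for $y\ge1/2$. For $y<1/2$, it holds because $(1-y^x)/(1-y)$ is nondecreasing in $y$, by the convexity of $y^x$. Therefore
\[
\phi(\nu)\le(1+1/x)(1-2^{-x})\max\{\phi(1),\phi(2)\}.
\]
The factor is at most $6/5$ if and only if $(5-x)2^x\le5(x+1)$. The left side increases up to $x=5-1/\ln2$, where it takes its maximum $32/(e\ln2)<17$. On the intervals $[1,1.5]$, $[1.5,2]$, $[2,2.5]$ and $[2.5,\infty)$, it is thus at most $10$, $12$, $15$ and $17$, respectively. On the same intervals, the right side is at least $10$, $12.5$, $15$ and $17.5$.
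\end{proof}

\begin{thrm}
\label{thm:binary}
Consider one PU, i.i.d.\ valuations and $0<\alpha<\beta$. Let $\Lambda$ be the supremum, over all networks of $N$ conditionally independent sensors, of the loss of the best fusion rule that is strategy-proof in the sense of Definition~\ref{def:sp}. Then
\begin{equation}
\frac\alpha N\max_{n\in\{1,\dots,N\}}\phi(n)\ \le\ \Lambda\ \le\ \frac\alpha N\max_{1\le\nu\le N}\phi(\nu),
\label{eq:sandwich}
\end{equation}
and the two bounds are within a factor of $6/5$. If $\beta\ge e^2\alpha$, then
\begin{equation}
\Lambda=\alpha\Bigl[1-\Bigl(\frac\alpha\beta\Bigr)^{1/(N-1)}\Bigr],
\label{eq:Lambda}
\end{equation}
and identical binary sensors approach this supremum. If $\beta<e^2\alpha$, then $\Lambda$ exceeds the right side of \eqref{eq:Lambda} for all sufficiently large $N$, with $\alpha$ and $\beta$ held fixed.
\end{thrm}

\begin{proof}
By Lemma~\ref{lem:sp}, $\Lambda$ is the supremum of $D$. Lemma~\ref{lem:upper} gives the upper bound.

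For the lower bound, fix $n\in\{1,\dots,N\}$ and $\epsilon\in(0,1)$. Put $\mu=e^{-L/(n-1)}$ if $n\ge2$, and $\mu=\epsilon$ if $n=1$. In both cases, $\beta\mu^{n-1}\ge\alpha$. Give CRs $1,\dots,n$ binary sensors with false-alarm and detection probabilities
\begin{equation}
P_f=\epsilon,\qquad P_d=1-\mu(1-\epsilon),
\label{eq:sensor}
\end{equation}
and let $P_i=Q_i$ for the other CRs. Each sensor of the form \eqref{eq:sensor} satisfies $Q_i\ge\mu P_i$, with equality at the report $0$.

If a CR $i\le n$ is discarded, then $\beta Q_{-i}\ge\beta\mu^{n-1}P_{-i}\ge\alpha P_{-i}$ at every point. Hence $V(\NN\setminus\{i\})=0$. On the other hand, selling exactly when CRs $1,\dots,n$ all report $0$ shows that $V(\NN)\ge(1-\epsilon)^n(\alpha-\beta\mu^n)$. Discarding any other CR causes a nonnegative loss, so
\[
D\ge\frac nN\,(1-\epsilon)^n(\alpha-\beta\mu^n).
\]
As $\epsilon\to0$, the right side tends to $\alpha\,\phi(n)/N$. This proves \eqref{eq:sandwich}. The other claims follow from Lemma~\ref{lem:phi}, since the right side of \eqref{eq:Lambda} is $\alpha\,\phi(N)/N$.
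\end{proof}

For fixed $\beta\ge e^2\alpha$, the worst-case loss is thus asymptotic to $\alpha\ln(\beta/\alpha)/N$. In the extremal networks, the sale is profitable only on the combined evidence of all $N$ sensors. Strategy-proofness then removes the \emph{entire} value of the market, so no positive fraction of $V(\NN)$ can be guaranteed.

One might hope to escape this by setting reserve prices, or by letting the reports influence who wins. To examine this, let the valuations lie in $[z',z]$ with $z'>0$, and let the bids be sealed before sensing. A general direct mechanism consists of allocation probabilities $\psi_i(\mathbf t,\uu)$ that sum to at most one, and payments $b_i(\mathbf t)$. The utilities are
\[
U_i(t_i)=\E_{\mathbf t_{-i}}\bigl[\pi_0t_i\,\E_P\psi_i-b_i\bigr]-c_p,
\qquad
U_0=\E_{\mathbf t}\sum_i\bigl[b_i-\beta\,\E_Q\psi_i\bigr].
\]

\begin{thrm}
\label{thm:any}
Let $\beta>\pi_0z$, and give every CR the sensor \eqref{eq:sensor} with $\mu=(\pi_0z/\beta)^{1/(N-1)}$. Consider any mechanism of the above form in which $U_i(t_i)\ge0$ for all $i$ and $t_i$, and no CR gains by falsifying its sensing report. Then $U_0\le-Nc_p$. If the observations were public, the moderator could instead earn
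\[
(1-\epsilon)^N\pi_0\,(z'-\mu z)-Nc_p .
\]
As $\epsilon\to0$ and $z'\to z$, the difference between these two quantities tends to the right side of \eqref{eq:Lambda} with $\alpha=\pi_0z$.
\end{thrm}

\begin{proof}
Fix $i$ and $t_i$. The payment does not depend on the report. As in Lemma~\ref{lem:sp}, truthful reporting therefore forces
\[
\E_{\mathbf t_{-i}}\E_{P_{-i}}\psi_i(\mathbf t,x,\uu_{-i})
\]
to have the same value $f\ge0$ for both reports $x$. Since $Q_{-i}\ge\mu^{N-1}P_{-i}$,
\[
\beta\,\E_{\mathbf t_{-i}}\E_Q\psi_i\ \ge\ \beta\mu^{N-1}f=\pi_0zf .
\]
Individual rationality gives $\E_{\mathbf t_{-i}}b_i\le\pi_0t_if-c_p\le\pi_0zf-c_p$. Each CR thus contributes at most $-c_p$ to $U_0$.

With public observations, give the band to CR~1 exactly when all of them equal $0$. Charge CR~1 the fixed amount $\pi_0(1-\epsilon)^Nz'-c_p$, and pay $c_p$ to each other CR. This is individually rational and ignores the bids. The expected penalty is $\beta\mu^N(1-\epsilon)^N=\pi_0z\mu(1-\epsilon)^N$, which gives the stated utility.
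\end{proof}

\section{Numerical Results}

We evaluate Theorem~\ref{thm:binary} at the parameters simulated in \cite{NBV}: $N=10$, $\pi_0=0.8$, and valuations uniform on $[0,1]$. Here $\E[w_{max}]=9/11$ and $\alpha\approx0.655$. Table~\ref{tab:num} shows the results.

The last column gives one term of the bound in \cite[Theorem~5]{NBV}, namely $\beta\Pr(\Bin(N-1,P_d)\ge k)$, at $P_d=0.9$ and $k=5$. That bound concerns a fixed threshold $k$, whereas we optimize the fusion rule both before and after the discard. The column therefore indicates only the scale of the earlier guarantee, which grows linearly in $c_{coll}$.

\begin{table}[!t]
\centering
\caption{Worst-case loss over all conditionally independent sensors, for $N=10$}
\label{tab:num}
\begin{tabular}{cccc}
\hline\hline
$c_{coll}$ & $\beta/\alpha$ & $\Lambda$ & Term in the bound of \cite{NBV}\\ \hline
$5$ & $1.53$ & between $0.065$ and $0.072$ & $1.0$\\
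$100$ & $30.6$ & $0.207$ & $20.0$\\
$500$ & $152.8$ & $0.280$ & $99.9$\\
$1000$ & $305.6$ & $0.308$ & $199.8$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}

For conditionally independent sensors and i.i.d.\ valuations, discarding the winners' reports costs at most a fraction $1-M^{-r/N}$ of the payoff range. This bound is exact when $M$ is an $N$th power, and asymptotically exact for large $M$. For one PU with $\beta\ge e^2\alpha$ and report-independent payments, \eqref{eq:Lambda} is the best worst-case guarantee that any strategy-proof fusion rule can offer.

Two questions remain open. We have not closed the gap in \eqref{eq:sandwich} for $\alpha<\beta<e^2\alpha$, where we conjecture that the lower bound is the true value. We also do not know whether the dependence on the collision penalty remains logarithmic when there are many PUs.

\end{document}
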